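# Sharp conditions for posterior consistency of Dirichlet mixtures of beta densities in estimating the proportion of true null hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Bayesian estimator of the positive false discovery rate (pFDR) models independent p-values as uniform with probability $\pi$, and otherwise as draws from a Dirichlet mixture of beta $(a,b)$ densities with $a<1<b$. Consistency for $\pi$ has been proved when both the prior and the truth keep $b$ away from 1. We determine what happens without this separation. The true density may be any mixture of nonincreasing beta densities whose uniform part has weight in $(0,1)$ and whose distribution function is $O(x^\delta)$ at 0 for some $\delta>0$. Under the center measure, $a$ and $b$ are independent and the log-density of $t=\log(b-1)$ is of order $-t^q$, $q\ge1$, as $t\to\infty$. If this log-density is of order $-(b-1)^{-\kappa}$ near $b=1$, the posterior is consistent at all these densities if and only if $\kappa\ge 1+q/2$. If it is of order $-|t|^r$ there, $r\ge1$, the posterior is consistent at all the separated ones if and only if $r>q+2$. When a condition fails, the posterior of $\pi$ can converge to 0 whatever its true value. The prior originally proposed for the method has $r=1$ and $q=2$, and is inconsistent at a topologically generic separated alternative.

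## 1. Introduction

Suppose that $m$ null hypotheses are tested on independent data, and that each is true with probability $\pi$. If null p-values are uniform and the others have density $h$, the observed p-values have density $f=\pi+(1-\pi)h$, with distribution function $F$. The false discovery rate was introduced for such problems by Benjamini and Hochberg [2]. Storey [21] showed that its variant, the positive false discovery rate (pFDR), equals $\pi\gamma/F(\gamma)$ when the p-values below $\gamma$ are rejected.

The difficult part of this ratio is $\pi$. It is identified as the largest uniform component of $f$, which for a decreasing density is $f(1-)$. This functional is upper semicontinuous but not continuous. Frequentist estimators and one-sided confidence bounds for it are studied in [7, 15, 17].

Tang, Ghosal and Roy [23] modeled $h$ as a mixture of beta densities $\mathrm{be}(a,b)$ with $a<1<b$, and gave the mixing distribution a Dirichlet process prior. Every such $h$ vanishes at 1, so $\pi$ is identified in the model. Ghosal, Roy and Tang [8] showed that the posterior does not overestimate $\pi$ in the limit. As they point out, it is underestimation that invalidates a testing procedure. They excluded it by requiring $b\ge1+\epsilon$ under both the prior and the truth, with $\epsilon$ fixed in advance. This leaves open whether the prior of [23], which has no such gap, is consistent. It also leaves open whether any Dirichlet mixture of beta densities is consistent when the truth has no gap.

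In this paper we answer both questions by finding the exact requirements on the center measure, within two families of tail behavior. The true density is any mixture of $\mathrm{be}(a,b)$ densities with $a\le1\le b$ such that $0<\pi<1$ and $F(x)=O(x^\delta)$ for some $\delta>0$. The log-density of $t=\log(b-1)$ under the center measure is of order $-t^q$ at $+\infty$, where $q\ge1$. The remaining mild assumptions are in Section 2.4.

- If the log-density is of order $-(b-1)^{-\kappa}$ near $b=1$, consistency holds at every such truth if and only if $\kappa\ge1+q/2$ (Theorem 1).
- If it is of order $-|t|^r$, $r\ge1$, consistency holds at every such truth that has a gap if and only if $r>q+2$ (Theorem 2).
- The prior of [23], with fixed hyperparameters, has $r=1$ and $q=2$. For each $\epsilon\le1$ it is inconsistent at a generic alternative in the class considered in [8] (Theorem 3).

The failure can be complete. There are correctly specified examples with 90% true null hypotheses in which the posterior of $\pi$ converges to 0 and every hypothesis is eventually rejected. On the other hand, changing only the distribution of $b$ in the center measure gives consistency with no separation at all (Remark 2).

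The thresholds come from a competition between two ways of fitting the data. A component $\mathrm{be}(a,b)$ with $b$ very close to 1 can absorb the uniform part of $f$. We show that, for certain densities, a fit that retains the uniform part needs order $(\log m)^2$ components with $b$ polynomially large in $m$. Its prior probability is then $\exp\{-c(\log m)^{q+2}\}$ at best. The center measure must make absorption more expensive than this. To prove that this suffices without a gap, we construct from a single extremal problem both an approximation of the truth and a test against a deficient value of $\pi$.

The closest earlier work is [8]. Bayesian estimation of the null proportion is also studied by Bogdan, Ghosh and Tokdar [3] for normal mixtures, and by Wang and Ghosal [25] for $k$-monotone densities. Rousseau and Mengersen [19] showed that the prior chooses among equivalent representations of an overfitted finite mixture. Ascolani [1] showed that Dirichlet mixtures give little weight to surplus components when the truth is a finite mixture. Center measures that vanish like $\exp\{-(b-1)^{-\kappa}\}$ resemble the inverse moment priors of Johnson and Rossell [11]. Sources of the analytic ideas are indicated where they are used.

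## 2. Mixture model framework

### *2.1. Basic setup*

Let $X_1,\ldots,X_m$ be independent with density $f_0$ on $(0,1)$, and put $L=\log m$. For an integrable $f$ write $F(x)=\int_0^xf$. Unless stated otherwise, constants may depend on $f_0$ and the prior, but not on $m$.

We use the parameters $\alpha=1-a\in[0,1)$ and $\theta=b-1\ge0$. The density $\mathrm{be}(a,b)$ is proportional to

$$
K_{\alpha,\theta}(x)=x^{-\alpha}(1-x)^\theta=\sum_{k\ge0}c_k(\alpha)(1-x)^{\theta+k},\qquad c_k(\alpha)=\frac{\alpha(\alpha+1)\cdots(\alpha+k-1)}{k!}. \tag{2.1}
$$

Let $\mathcal M$ be the cone of integrable functions $f(x)=\int(1-x)^\theta\,dQ_f(\theta)$, where $Q_f$ is a positive measure on $[0,\infty)$. This measure is unique, since its Laplace transform is $f(1-e^{-y})$. By (2.1), the densities in $\mathcal M$ are exactly the mixtures of $\mathrm{be}(a,b)$ with $a\le1\le b$. Every $f\in\mathcal M$ is nonincreasing, so $f(x)\le x^{-1}\int f$. Also $\int f=\int(1+\theta)^{-1}dQ_f$. Define

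$$
\pi(f)=Q_f(\{0\})=f(1-),\qquad \mathcal M_s=\{f\in\mathcal M:Q_f((0,s))=0\},\qquad \langle R,f\rangle=\int R\,dQ_f .
$$

Let $\mathcal F$ be the class of densities $f\in\mathcal M$ such that $0<\pi(f)<1$ and $F(x)=O(x^\delta)$ as $x\to0$ for some $\delta>0$. We write $\pi_0=\pi(f_0)$, and call $f_0$ *separated* if $f_0\in\mathcal M_\epsilon$ for some $\epsilon>0$. An alternative that is a mixture with $b\ge1+\epsilon$ gives a separated $f_0$.

Our counterexamples are densities of the form

$$
f_0=\pi_1+\int K_{\beta,\theta}\,d\mu(\theta),\qquad 0<\beta\le1/4,\quad \pi_1\ge0, \tag{2.2}
$$

where $\mu$ is a finite measure with compact support in $[0,\infty)$ and $\mu(\{0\})>0$. They belong to $\mathcal F$, and $\pi_0=\pi_1+\mu(\{0\})>\pi_1$. The model is correctly specified for them. Indeed, $x^{-\beta}-1=x^{-\beta}(1-x^\beta)$, and $1-x^\beta$ is a power series in $1-x$ with positive coefficients and no constant term. Hence $(f_0-\pi_0)/(1-\pi_0)$ is an exact mixture of densities $\mathrm{be}(1-\beta,b)$ with $b>1$. If $\mu((0,\epsilon))=0$ for some $\epsilon\le1$, this mixture uses only $b\ge1+\epsilon$.

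### *2.2. Lower bounds for the uniform component*

Let $\mathbb H=\{\theta\in\mathbb C:\operatorname{Re}\theta>-1/2\}$. By the Paley–Wiener theorem [10, Chapter 8], the map $\varphi\mapsto\Phi(\theta)=\int_0^1u^\theta\varphi(u)\,du$ is an isometry of $L_2(0,1)$ onto the suitably normalized Hardy space $H^2(\mathbb H)$. Clearly $|\Phi(0)|\le\|\varphi\|_2$. If $\Phi(z)=0$ for some $z>0$, division by the Blaschke factor $(z-\theta)/(1+z+\theta)$ preserves the norm. Let $\|\cdot\|_*$ be the norm of $L_2(1/2,1)$.

**Proposition 1.** *Let $U$ be bounded and analytic on $\mathbb H$, with $U\ge0$ on $[0,\infty)$ and $U(0)=1$. For $0<s\le1$, $f\in\mathcal M_s$ and $f^*\in\mathcal M$,*

$$
\pi(f)\ge\pi(f^*)-\frac1s\int\theta U(\theta)e^{-\theta}dQ_{f^*}(\theta)-\frac Cs\,\|U\|_\infty\|f-f^*\|_*,
$$

*where $C$ is an absolute constant and $\|U\|_\infty$ is the supremum of $|U|$ on $\mathbb H$.*

*Proof.* The function $(1-\theta/s)U(\theta)(1+\theta)^{-2}$ is bounded on $\mathbb H$ by $C\|U\|_\infty/(s|1+\theta|)$. It therefore equals $\int_0^1u^\theta\varphi(u)\,du$ with $\|\varphi\|_2\le C\|U\|_\infty/s$. Let $R$ be its product with $e^{-\theta}$. By Fubini's theorem,

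$$
|\langle R,f\rangle-\langle R,f^*\rangle|=\Big|\int_0^1\varphi(u)\,(f-f^*)(1-u/e)\,du\Big|\le\sqrt e\,\|\varphi\|_2\|f-f^*\|_* .
$$

Since $R(0)=1$ and $R\le0$ on $[s,\infty)$, we have $\pi(f)\ge\langle R,f\rangle$. Finally, $R(\theta)\ge-s^{-1}\theta U(\theta)e^{-\theta}$ for $\theta>0$. $\square$

The next result provides a function $U$ adapted to an arbitrary truth. Maximizing the mass at one point is a classical device for moment problems [12]. Polyanskiy and Wu [18] controlled the support of an optimal mixing measure through the zeros of an analytic function. We need a bound of that kind on the product of the support points.

**Proposition 2.** *Let $f_0\in\mathcal F$ and $0<D\le1/2$. There is an $f_D\in\mathcal M$ with $\|f_D-f_0\|_2=D$ and $\pi(f_D)\ge\pi_0$ whose measure is carried by $0$ and countably many points $z_j>0$ satisfying*

$$
\prod_j(1+1/z_j)^2\le3/D. \tag{2.3}
$$

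*The number $\lambda(D)=\sum_j\{z_j^{-1}+(1+z_j)^{-1}\}$ is at most $2(3/D)^{1/2}$. If $\lambda(D)>0$, there is a function $U_D$ as in Proposition 1 with $\|U_D\|_\infty\le48/(D\lambda(D)^2)$. Along any sequence with $D\to0$ and $\lambda(D)\to\infty$,*

$$
\lambda(D)\int\theta U_D(\theta)e^{-\theta}dQ_{f_D}(\theta)\to0. \tag{2.4}
$$

*Proof.* Maximize $\pi(f)$ over $f\in\mathcal M$ subject to $\|f-f_0\|_2\le D$. Feasible functions satisfy $\pi(f)\le\int f\le3/2$. By Helly's theorem and the continuity theorem for Laplace transforms [5, Section XIII.1], a maximizing sequence has a subsequence converging pointwise to some $f_D\in\mathcal M$. The limit is feasible by Fatou's lemma. It is a maximizer because $\pi(f)=\inf f$.

The objective is linear, the constraint is convex, and $f_0$ satisfies it strictly. By the Lagrange multiplier theorem [13, Section 8.3], there is a $\xi\ge0$ such that $f_D$ maximizes $\pi(f)-\xi\|f-f_0\|_2^2$ over all $f\in\mathcal M$ with $f-f_0\in L_2$. Adding constants to $f$ shows that $\xi>0$, so the constraint is active. Comparison with $f_0$ gives $\xi D^2\le\pi(f_D)-\pi_0\le3/2$. Thus

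$$
\Phi(\theta)=2\xi\int_0^1(1-x)^\theta(f_D-f_0)(x)\,dx
$$

has norm at most $3/D$ in $H^2(\mathbb H)$.

Adding a small multiple of $(1-x)^\theta$ to $f_D$ shows that $\Phi(0)\ge1$ and that $\Phi\ge0$ on $(0,\infty)$. Removing a small fraction of $Q_{f_D}$ on a compact subset of $(0,\infty)$ shows that $\Phi$ vanishes at every positive support point. These points $z_j$ are therefore isolated, and are zeros of $\Phi$ of order at least two. Divide $\Phi$ by the squared Blaschke factors of any finite number of them and evaluate at 0. This gives (2.3), and hence the bound on $\lambda=\lambda(D)$.

By (2.3), the product

$$
P(\theta)=\prod_j\frac{1-\theta/z_j}{1+\theta/(1+z_j)}
$$

converges, and $|P|\le(3/D)^{1/2}$ on the closure of $\mathbb H$. Also $P(0)=1$ and $P'(0)=-\lambda$. Put

$$
U_D(\theta)=\Big(\frac{1-P(\theta)}{\lambda\theta}\Big)^2 .
$$

The stated bound on $|U_D|$ is immediate for $|\theta|\ge1/2$, and extends to $|\theta|<1/2$ by the maximum principle.

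We have $U_D(z_j)=(\lambda z_j)^{-2}$ and $\lambda z_j\ge1$. For any $\sigma>0$, the left side of (2.4) therefore equals

$$
\sum_j\frac{e^{-z_j}Q_{f_D}(\{z_j\})}{\lambda z_j}\le Q_{f_D}((0,\sigma])+\frac{f_D(1-1/e)}{\lambda\sigma}.
$$

With $x_\sigma=1-e^{-1/\sigma}$, the inequality $\pi(f_D)\ge\pi_0$ gives $Q_{f_D}((0,\sigma])\le e\{f_D(x_\sigma)-\pi_0\}$. As $D\to0$, the monotone functions $f_D$ converge pointwise to the continuous function $f_0$. The upper limit in (2.4) is thus at most $e\{f_0(x_\sigma)-\pi_0\}$, which tends to 0 with $\sigma$. $\square$

### *2.3. Mixtures with few components*

We now show that a mixture with few large values of $\theta$ can approximate (2.2) only if its uniform component is too small. The averaging of a Blaschke product over logarithmic scales follows Newman's lower bound for rational approximation [16]. The identity (2.6) is what permits its use with kernels that have two parameters.

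**Proposition 3.** *Let $f_0$ be given by (2.2) and let $\eta>0$. The following holds for all sufficiently large $T$. Let*

$$
f=\pi+\sum_{j=1}^Nw_jK_{\alpha_j,\theta_j},\qquad \pi,w_j\ge0,\quad0\le\alpha_j<1,\quad\theta_j>0,
$$

*where $N\le e^{T/2}$ and at most $T^2/1000$ of the $\theta_j$ exceed $e^T$. If $\|F-F_0\|_\infty\le e^{-21T}$, then $\pi\le\pi_1+\eta$.*

*Proof.* All constants below are independent of $f$ and $T$.

*Step 1: stability.* Let $R$ be analytic on $\operatorname{Re}z\ge-2$ with $|R(z)|\le C_R(1+|z|)^{-3}$. By Cauchy's formula, for $z\ge0$, $R(z)$ is an absolute constant times $\int_{\mathbb R}R(-2+it)(z+2-it)^{-1}dt$. Moreover,

$$
\int\frac{dQ_f(z)}{z+2-it}=\int_0^1(1-x)^{1-it}f(x)\,dx=(1-it)\int_0^1(1-x)^{-it}F(x)\,dx .
$$

It follows that

$$
|\langle R,f\rangle-\langle R,f_0\rangle|\le C\,C_R\|F-F_0\|_\infty. \tag{2.5}
$$

*Step 2: choice of a scale.* Let $B(z)=\prod_\zeta(z-\zeta)/(z+\zeta+8)$, where $\zeta$ runs over the $3N$ numbers $\theta_j,\theta_j-1,\theta_j-2$. Then $|B|\le1$ on $\operatorname{Re}z\ge-4$. Cauchy's estimate gives $|(B^2)'(z)|\le1/(z+4)$ for $z\ge0$.

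In the variable $u=z+4$, each factor has the form $(u-u')/(u+u')$ with $u'>0$. The integral $\int_0^\infty\log|(u+u')/(u-u')|\,du/u$ does not depend on $u'$ and is less than 5. Hence at some $u\in[e^{2T},e^{3T}]$, the factors with $\theta_j>e^T$ have a product of modulus at least $e^{-0.015T}$. The other factors have product $1-O(e^{-T/2})$ there.

Put $Z=u-4$ and $\omega=e^{-0.03T}/2$. Then $B(Z)^2\ge\omega$, so $B^2\ge\omega/2$ on $[Z,Z+\omega Z/2]$. Note that $\|F-F_0\|_\infty\le Z^{-7}$. Define

$$
S(z)=B(z)^2\frac{(z/Z)^2}{(1+z/Z)^8},\qquad S_1(z)=\frac{S(z)}{1+z/Z},\qquad\Omega=\langle S_1,K_{\beta,0}\rangle .
$$

Since $c_k(\beta)\asymp(k+1)^{\beta-1}$, summing over the integers in $[Z,Z+\omega Z/2]$ gives

$$
\Omega\ge c\,\omega^2Z^\beta\ge cZ^{\beta-1/20}.
$$

*Step 3: a positivity identity.* Let $(\mathcal AS)(z)=(z+\beta)S(z)-zS(z-1)$. For a bounded sequence $e_k$, a shift of the summation index gives

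$$
\sum_{k\ge0}e_k(\mathcal AS)(\theta+k)=\sum_{k\ge0}\{(\theta+k+\beta)e_k-(\theta+k+1)e_{k+1}\}S(\theta+k)-\theta e_0S(\theta-1),
$$

and the same holds with $\mathcal AS$ in place of $S$. Put $d=\beta-\alpha$ and $v_k=\theta(1-\alpha)/(k+1)$. For $e_k=c_k(\alpha)$, the expression in braces is $c_k(\alpha)(d+v_k)$. Applying the formula a second time, to this new sequence, yields

$$
\langle\mathcal A^2S,K_{\alpha,\theta}\rangle=\sum_{k\ge0}c_k(\alpha)\Gamma_kS(\theta+k)-\theta(d+v_0)S(\theta-1)-\theta(\mathcal AS)(\theta-1), \tag{2.6}
$$

where

$$
\Gamma_k=(d+v_k)^2+v_k\frac{(\theta+k+1)(k+\alpha)}{(k+1)(k+2)}\ge0 .
$$

For $k\ge1$ we have $\Gamma_k\ge(d+v_k)^2+v_k/3\ge(d^2+v_k)/12$. The last inequality follows by considering separately $v_k\le|d|/2$ and $v_k>|d|/2$. If $\alpha>1/2$, then $d^2\ge1/16$. Otherwise $v_k\ge\theta/\{2(Z+\theta+k)\}$. In both cases,

$$
\Gamma_k\ge\frac{c\,\Delta(\alpha,\theta)}{1+(\theta+k)/Z},\qquad\Delta(\alpha,\theta)=\min\{1,(\alpha-\beta)^2+\theta/Z\}.
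$$

At $(\alpha_j,\theta_j)$, the term $k=0$ and the last two terms of (2.6) vanish by the choice of $B$. Constant functions contribute nothing, since $S(0)=0$. Therefore

$$
\langle\mathcal A^2S,f\rangle\ge c\sum_jw_j\Delta(\alpha_j,\theta_j)\langle S_1,K_{\alpha_j,\theta_j}\rangle .
$$

For the kernels in (2.2), $d=0$ and $\theta$ is bounded. Thus $\Gamma_k\le C/(k+1)$ and $S(\theta+k)\le C\min\{1,(k+1)^2/Z^2\}$, and the last two terms of (2.6) are $O(Z^{-2})$. This gives $\langle\mathcal A^2S,f_0\rangle=O(Z^{\beta-1})$.

Both $\mathcal A^2S$ and $S_1$ satisfy the hypothesis of Step 1 with $C_R=CZ^6$. By (2.5),

$$
\sum_jw_j\Delta(\alpha_j,\theta_j)\langle S_1,K_{\alpha_j,\theta_j}\rangle=O(Z^{\beta-1}),\qquad\langle S_1,f\rangle=\langle S_1,f_0\rangle+O(Z^{-1}). \tag{2.7}
$$

*Step 4: comparison near zero.* Call $(\alpha,\theta)$ good if $\Delta(\alpha,\theta)\le Z^{-2/3}$. Then $|\alpha-\beta|\le Z^{-1/3}$ and $\theta\le Z^{1/3}$. For $z\ge0$ we have

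$$
|S_1(z)|+Z|S_1'(z)|\le C(1+z/Z)^{-7}.
$$

For $\alpha$ near $\beta$, both $c_k(\alpha)$ and its derivative in $\alpha$ are $O((k+1)^{\alpha-1}\log(k+2))$. The mean value theorem shows that every good pair satisfies

$$
\langle S_1,K_{\alpha,\theta}\rangle=\Omega+O(Z^{\beta-1/3}\log Z).
$$

All pairs $(\beta,\theta)$ occurring in (2.2) are good. By (2.7), the pairs $(\alpha_j,\theta_j)$ that are not good contribute $O(Z^{\beta-1/3})$ to $\langle S_1,f\rangle$. Let $W$ be the sum of the $w_j$ over the good pairs, and let $|\mu|$ be the total mass of $\mu$. The second relation in (2.7) and the lower bound on $\Omega$ give

$$
W\ge|\mu|-O(Z^{-1/3+1/20}\log Z).
$$

Keeping only the constant and the good components of $f$, we obtain

$$
ZF(1/Z)\ge\pi+\frac{WZ^\beta}{1-\beta}\{1-O(Z^{-1/3}\log Z)\},\qquad ZF_0(1/Z)\le\pi_1+\frac{|\mu|Z^\beta}{1-\beta}.
$$

The left sides differ by at most $Z^{-6}$. Since $\beta\le1/4$, it follows that $\pi\le\pi_1+O(Z^{-1/30}\log Z)$. $\square$

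To construct approximations we match moments, as in [9]. Let $\mu$ be a finite measure on a compact interval $J\subset[0,\infty)$, and let $\mu_n$ be its $n$-point Gauss quadrature. If $\mu$ has at most $n$ support points, take $\mu_n=\mu$. The quadrature error for a smooth function $\varphi$ is $\varphi^{(2n)}(\theta')\int p_n^2\,d\mu/(2n)!$ for some $\theta'\in J$, where the monic orthogonal polynomial $p_n$ minimizes the last integral among monic polynomials of degree $n$. Hence, for $y\ge0$,

$$
0\le\int e^{-\theta y}d(\mu-\mu_n)(\theta)\le\mu(J)\,e^{-y\min J}\,\frac{(|J|y/2)^{2n}}{(2n)!}. \tag{2.8}
$$

For $J=[u,2u]$, the right side is at most $4^{-n}\mu(J)$.

### *2.4. Dirichlet mixture prior*

Under the prior $\Pi$, the p-value density is

$$
f_{\pi,G}=\pi+(1-\pi)\int\mathrm{be}(a,b)\,dG(a,b),
$$

where $G\sim\mathrm{DP}(G_0,\tau)$ is independent of $\pi$, and $\tau>0$ is fixed. We assume that every interval $J\subset[0,1]$ has prior probability at least $c|J|^C$ for $\pi$. Any beta prior qualifies.

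Under $G_0$, the variables $a\in(0,1)$ and $\theta=b-1>0$ are independent. The density of $a$ is bounded away from zero on $[1/2,1)$. The density $g$ of $\theta$ is positive and continuous on $(0,\infty)$, and for some $q\ge1$,

$$
-\log\{\theta g(\theta)\}\asymp(\log\theta)^q\quad(\theta\to\infty),\qquad-\log\{\theta g(\theta)\}\asymp\Lambda(\theta)\quad(\theta\to0).
$$

Here $\asymp$ means that the ratio stays between two positive constants. We consider two families:

- **Type $(P_\kappa)$:** $\Lambda(\theta)=\theta^{-\kappa}$, with $\kappa>0$.
- **Type $(L_r)$:** $\Lambda(\theta)=\{\log(1/\theta)\}^r$, with $r\ge1$.

For $\theta>1/2$ we set $\Lambda(\theta)=\Lambda(1/2)$. The prior of [23], as described in [8, Section 2.4], makes $-\log a$ and $\log b$ half-normal. It is of type $(L_1)$ with $q=2$.

Integration gives a constant $c_1>0$ such that, for small $s$ and large $T$,

$$
G_0(\theta<s)\le e^{-c_1\Lambda(s)},\qquad G_0(\theta>e^T)\le e^{-c_1T^q}. \tag{2.9}
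$$

We use the stick-breaking representation [20]. The atoms of $G$ are independent draws from $G_0$, and their weights are $V_j\prod_{i<j}(1-V_i)$, with independent $V_j\sim\mathrm{be}(1,\tau)$.

**Proposition 4.** *There is a constant $c_*>0$, depending only on the prior, such that for every $f_0$ of the form (2.2), every $\eta>0$ and all large $m$,*

$$
\Pi(\pi>\pi_1+\eta,\ \|F-F_0\|_\infty\le m^{-1/3})\le\exp(-2c_*L^{q+2}).
$$

*Proof.* Put $T=L/66$, so that $m^{-1/3}=e^{-22T}$, and let $N=\lceil T^{q+3}\rceil$. The negative logarithm of the weight remaining after $N$ atoms is a sum of $N$ independent exponential variables with rate $\tau$. This weight therefore exceeds $e^{-22T}$ with probability at most $(22\tau T)^N/N!\le e^{-N}$. By (2.9), the probability that more than $T^2/1000$ of the first $N$ atoms have $\theta>e^T$ is at most $(Ne^{-c_1T^q})^{T^2/1000}$.

Outside these two events, delete all atoms after the $N$th. If $\|F-F_0\|_\infty\le e^{-22T}$, Proposition 3 applies to the remaining mixture and gives $\pi\le\pi_1+\eta$. $\square$

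For a set $A$ of pairs $(\pi,G)$, let

$$
I_m(A)=\int_A\prod_{i=1}^m\frac{f_{\pi,G}}{f_0}(X_i)\,d\Pi ,
$$

and let $I_m$ be the integral over all pairs. The posterior probability of $A$ is $I_m(A)/I_m$.

For $f_0\in\mathcal F$, fix $M\ge3$ with $F_0(m^{-M})=O(m^{-3})$. For the densities (2.2) we take $M=4$. By the Borel–Cantelli lemma, almost surely $X_1,\ldots,X_m$ all lie in $J_m=[m^{-M},1-m^{-M}]$ for large $m$.

**Proposition 5.** *Let $f_0\in\mathcal F$. For each $m$, let $\tilde f$ be a density, bounded below by a positive constant independent of $m$, with $\chi^2=\int(f_0-\tilde f)^2/\tilde f<\infty$. Let*

$$
\hat f=w_0+\sum_{j=1}^nw_jK_{\alpha,\theta_j},\qquad w_j\ge0,\quad0\le\alpha\le1/4,\quad0<\theta_j\le m^{M+2},\quad n\le m,
$$

*satisfy $\hat f\le\tilde f$ on $(0,1)$ and $\tilde f-\hat f\le1/m$ on $J_m$. Then almost surely, for large $m$,*

$$
-\log I_m\le m\chi^2+C(n+1)L+C_0\sum_{j=1}^n\{\Lambda(\theta_j)+\log^q(3+\theta_j)\},
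$$

*where $C_0$ depends only on the prior.*

*Proof.* Increase $w_0$ until $\hat f$ is a density, and write it as $p_0+\sum_jp_j\,\mathrm{be}(1-\alpha,1+\theta_j)$, omitting terms of weight zero. Put $\rho=m^{-M-3}$. Consider the prior event on which:

- $|\pi-p_0|\le\rho$;
- $V_1,\ldots,V_n$ are within $\rho/n$ of the values that produce the weights $p_j/(1-p_0)$;
- for $j\le n$, the $j$th atom has $a\in(1-\alpha-\rho,1-\alpha)$ and $\theta\in(\theta_j,\theta_j+\rho)$.

Its probability is at least $m^{-C(n+1)}\prod_j\inf_{[\theta_j,\theta_j+1]}g$. The negative logarithm of the $j$th infimum is at most $C_0\{\Lambda(\theta_j)+\log^q(3+\theta_j)\}$.

On this event, the $j$th component of $f_{\pi,G}$ has weight at least $p_j-2\rho$. On $J_m$, the beta densities involved are at most $m^M$, and the derivatives of their logarithms in $a$ and $b$ are $O(L)$. Hence $f_{\pi,G}\ge(1-C/m)\tilde f$ on $J_m$.

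Finally, $\mathrm E\prod_i(f_0/\tilde f)(X_i)=(1+\chi^2)^m$. By Markov's inequality and the Borel–Cantelli lemma, this product is eventually at most $m^2e^{m\chi^2}$. $\square$

**Proposition 6.** *The following bounds hold almost surely for large $m$.*

*(i) Let $f_0\in\mathcal F$ and fix $0<\epsilon\le1/2$. For each $m$, let $f^*\in\mathcal M$ satisfy $\pi(f^*)\ge\pi_0$ and $\|f^*-f_0\|_2\le D\le1/2$. Suppose that the restriction of $Q_{f^*}$ to $(0,\epsilon)$ consists of $O(L)$ atoms $z_j$. Then*

$$
-\log I_m\le C\Big\{mD^2+L^{q+2}+\sum_j\Lambda(z_j)\Big\}.
$$

*(ii) Let $f_0$ be given by (2.2), where the support of $\mu$ is an infinite subset of $[0,1]$. Let $\theta_1<\cdots<\theta_n$ be the Gauss nodes of $\mu$ for $n=\lceil8L\rceil$. Then*

$$
-\log I_m\le CL^2+C_0\sum_j\Lambda(\theta_j).
$$

*Proof.* (i) Take $\tilde f=f^*/\int f^*$. Since $|\int f^*-1|\le D$, we have $\tilde f\ge2\pi_0/3$. The identity $f_0-\tilde f=(f_0-f^*)+(\int f^*-1)\tilde f$ then gives $\chi^2\le5D^2/\pi_0$.

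Keep $Q_{\tilde f}$ unchanged on $[0,\epsilon)$. Cover $[\epsilon,m^{M+1}]$ by $O(L)$ intervals $[2^i\epsilon,2^{i+1}\epsilon)$, each of which has mass $O(m^{M+1})$. On each of them, replace $Q_{\tilde f}$ by its Gauss quadrature with $\lceil CL\rceil$ nodes. For large $C$, (2.8) shows that this decreases $\tilde f$ by $o(1/m)$. Delete the rest of the measure. Its contribution on $J_m$ is at most

$$
\sup_{\theta\ge m^{M+1}}(1+\theta)e^{-\theta m^{-M}}=o(1/m).
$$

Proposition 5 now applies with $\alpha=0$ and $n=O(L^2)$.

(ii) Take $\tilde f=f_0$, and obtain $\hat f$ by replacing $\mu$ with $\mu_n$ in (2.2). The nodes lie in $(0,1)$. On $J_m$ we have $x^{-\beta}\le m$ and $y=-\log(1-x)\le4L$. By (2.8), the error there is $O(m(eL/n)^{2n})=o(1/m)$. Apply Proposition 5. $\square$

## 3. Asymptotic properties of the posterior

We say that the posterior is *consistent* at $f_0$ if, for every $\eta>0$,

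$$
\Pi(|\pi-\pi_0|+\|F-F_0\|_\infty>\eta\mid X_1,\ldots,X_m)\to0\quad\text{a.s.}
$$

This implies consistency for the pFDR, uniformly for $\gamma$ in compact subsets of $(0,1]$. We say that the posterior *collapses* at $f_0$ if $\Pi(\pi>\eta\mid X_1,\ldots,X_m)\to0$ a.s. for every $\eta>0$.

**Proposition 7.** *Let $f_0\in\mathcal F$. Suppose that almost surely $-\log I_m\le t_m$ for large $m$, where $t_m$ is deterministic and $L^2\le t_m=o(m)$.*

*(i) The posterior is consistent at $f_0$ if there are $s_m\to0$ with $c_1\Lambda(s_m)\ge3t_m$ for large $m$ such that, for every $\eta>0$,*

$$
\sqrt{m/t_m}\;\inf\{\|f-f_0\|_*:f\in\mathcal M_{s_m},\ \pi(f)\le\pi_0-\eta\}\to\infty. \tag{3.1}
$$

*(ii) If $f_0$ is given by (2.2) and $t_m=c_*L^{q+2}$, then $\Pi(\pi>\pi_1+\eta\mid X_1,\ldots,X_m)\to0$ a.s. for every $\eta>0$.*

*Proof.* By Markov's inequality and the Borel–Cantelli lemma, $I_m(A_m)/I_m\to0$ a.s. in each of three standard situations.

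(a) $\Pi(A_m)\le e^{-2t_m}$. Here $\mathrm E\,I_m(A_m)\le e^{-2t_m}$.

(b) $A_m=\{\|F-F_0\|_\infty>\delta_m\}$, with $m\delta_m^2\ge4t_m$. Let $\mathcal E_m$ be the event that the empirical distribution function is within $\delta_m/2$ of $F_0$. By the Dvoretzky–Kiefer–Wolfowitz inequality [14], both $\Pr(\mathcal E_m^c)$ and $\mathrm E\{I_m(A_m)1_{\mathcal E_m}\}$ are at most $2e^{-2t_m}$.

(c) Every mixture $f$ of the densities in $A_m$ satisfies $\int(\sqrt f-\sqrt{f_0})^2\ge4t_m/m$. Each new observation multiplies the integral over $A_m$ by the value of $f/f_0$ for one such mixture. Successive conditioning, as in Walker [24], gives $\mathrm E\sqrt{I_m(A_m)}\le e^{-2t_m}$.

Part (ii) follows from Proposition 4, (a), and (b) with $\delta_m=m^{-1/3}$.

For (i), case (b) gives consistency for $F$. We have $\pi\le(1-F(x))/(1-x)$ for every $x<1$, and the same ratio for $F_0$ tends to $\pi_0$ as $x\to1$. So the posterior probability of $\{\pi>\pi_0+\eta\}$ tends to zero, as in [8].

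By (2.9) and Markov's inequality, $\Pi\{G(\theta<s_m)>1/m\}\le me^{-3t_m}$, so this event is covered by (a). It remains to treat

$$
A_m=\{\pi\le\pi_0-\eta,\ G(\theta<s_m)\le1/m\}.
$$

By (2.1), any mixture $f$ over $A_m$ equals $f'+f''$, where $f'\in\mathcal M_{s_m}$, $\pi(f')\le\pi_0-\eta$, and $f''\ge0$ is nonincreasing with integral at most $1/m$. On $(1/2,1)$ we have $f''\le2/m$ and $f,f_0\le2$. Hence

$$
\sqrt8\,\|\sqrt f-\sqrt{f_0}\|_2\ge\|f'-f_0\|_*-2/m .
$$

By (3.1), case (c) applies. $\square$

We first allow an arbitrary truth in $\mathcal F$.

**Theorem 1** (Consistency without separation). *For a prior of type $(P_\kappa)$, the posterior is consistent at every $f_0\in\mathcal F$ if and only if $\kappa\ge1+q/2$.*

*If $\kappa<1+q/2$, or if the prior is of type $(L_r)$ for any $r$, then for every $\pi_0\in(0,1)$ the posterior collapses at some $f_0\in\mathcal F$ with $\pi(f_0)=\pi_0$.*

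*Proof. Sufficiency.* Put $D_k=2^k(L^{q+2}/m)^{1/2}$. In the notation of Proposition 2, let $k=k(m)$ be the least nonnegative integer such that

$$
\lambda(D_k)^\kappa\le mD_k^2 .
$$

Since $\lambda(D)\le2(3/D)^{1/2}$, such a $k$ exists for large $m$, and $D_k\to0$. By (2.3), the measure of $f_{D_k}$ has $O(L)$ atoms in $(0,1/2)$. Since $\kappa\ge1$, they satisfy

$$
\sum_jz_j^{-\kappa}\le\lambda(D_k)^\kappa\le mD_k^2 .
$$

By Proposition 6(i), we may take $t_m=C_1mD_k^2$ for a constant $C_1$.

Put $s_m=c_2(mD_k^2)^{-1/\kappa}$, with $c_2>0$ so small that $c_1\Lambda(s_m)\ge3t_m$. To verify (3.1), let $f\in\mathcal M_{s_m}$ have $\pi(f)\le\pi_0-\eta$. We divide the sample sizes into two cases.

Suppose that $k\ge1$, and write $D=D_{k-1}$ and $\lambda=\lambda(D)$. By the minimality of $k$, we have $\lambda^\kappa>mD_k^2/4$. Thus $\lambda\to\infty$ and $s_m\ge c_2/(4\lambda)$. Apply Proposition 1 with $f^*=f_D$ and $U=U_D$. By (2.4) and the bound on $\|U_D\|_\infty$,

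$$
\eta\le o(1)+\frac{C}{\lambda D}\{\|f-f_0\|_*+D\}.
$$

Therefore $\|f-f_0\|_*\ge c\eta\lambda D$ for large $m$. Since $t_m/m=4C_1D^2$, this gives (3.1).

Suppose that $k=0$. Then $s_m\ge c_2L^{-2}$, because $2\kappa\ge q+2$. The map $v=\theta/(1+\theta)$ takes $\mathbb H$ into the unit disc. Put $n=L/20$ and

$$
U(\theta)=\Big(\frac{\sin(n\sqrt v)}{n\sqrt v}\Big)^4 .
$$

This is an entire function of $v$, and $\|U\|_\infty\le e^{4n}=m^{1/5}$. For $\theta>0$,

$$
n^2\theta U(\theta)\le(1+\theta)\min\{n^2v,(n^2v)^{-1}\}.
$$

By dominated convergence, $s_m^{-1}\int\theta Ue^{-\theta}dQ_{f_0}\to0$. Proposition 1 with $f^*=f_0$ now gives $\|f-f_0\|_*\ge c\eta L^{-2}m^{-1/5}$. Since $t_m=C_1L^{q+2}$, (3.1) again holds. Consistency follows from Proposition 7(i).

*Necessity.* Fix $0<\beta<\min(1/4,1-\pi_0)$ and $\sigma>0$. In (2.2), take $\pi_1=0$ and

$$
d\mu=\pi_0\,d\delta_0+c\,\theta^{\sigma-1}1_{(0,1)}(\theta)\,d\theta ,
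$$

where $\delta_0$ is the unit mass at 0 and $c>0$ makes $f_0$ a density. We bound the Gauss nodes in Proposition 6(ii), using classical facts about orthogonal polynomials [4, 22]. The smallest node is

$$
\theta_1=\min_{\deg P<n}\ \int\theta P^2\,d\mu\Big/\int P^2\,d\mu. \tag{3.2}
$$

The Jacobi polynomial $P_j^{(\sigma,0)}(1-2\theta)$ has maximum modulus $\binom{j+\sigma}{j}$ on $[0,1]$. Its squared norm for the weight $\theta^\sigma$ is $1/(2j+\sigma+1)$. Expanding $P$ in these polynomials and using the Cauchy–Schwarz inequality gives

$$
\sup_{[0,1]}P^2\le Cn^{2+2\sigma}\int\theta P^2\,d\mu .
$$

Thus $1/\theta_1\le Cn^{2+2\sigma}$.

The zeros of the orthogonal polynomial of degree $n-1$ for $\theta\,d\mu$ interlace $\theta_1,\ldots,\theta_n$. That polynomial is ${}_2F_1(1-n,n+\sigma;\sigma+1;\theta)$. Its linear coefficient shows that the reciprocals of its zeros sum to $(n-1)(n+\sigma)/(\sigma+1)$. Hence $\sum_j1/\theta_j\le CL^{2+2\sigma}$.

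Put $\kappa'=\max(\kappa,1)$ for type $(P_\kappa)$, and $\kappa'=1$ for type $(L_r)$. In either case $2\kappa'<q+2$. For small enough $\sigma$,

$$
\sum_j\Lambda(\theta_j)\le C\Big(\sum_j1/\theta_j\Big)^{\kappa'}\le CL^{(2+2\sigma)\kappa'}=o(L^{q+2}).
$$

Propositions 6(ii) and 7(ii) show that the posterior collapses. $\square$

If the truth is known to have a gap, although of unknown width, much less is required of the prior.

**Theorem 2** (Separated alternatives). *For a prior of type $(L_r)$, the posterior is consistent at every separated $f_0\in\mathcal F$ if and only if $r>q+2$. If $r\le q+2$, then for every $\pi_0\in(0,1)$ it collapses at some separated $f_0\in\mathcal F$ with $\pi(f_0)=\pi_0$.*

*For every prior of type $(P_\kappa)$, the posterior is consistent at all separated $f_0\in\mathcal F$.*

*Proof.* Let $f_0\in\mathcal F\cap\mathcal M_\epsilon$, with $\epsilon\le1/2$. Proposition 6(i), with $f^*=f_0$ and $D=0$, allows $t_m=CL^{q+2}$. Take $s_m=m^{-\epsilon/8}$. Then $\Lambda(s_m)/t_m\to\infty$ for type $(L_r)$ with $r>q+2$, and for type $(P_\kappa)$.

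For $U(\theta)=m^{-\theta/4}$, we have $\|U\|_\infty=m^{1/8}$ and $\int\theta Ue^{-\theta}dQ_{f_0}=O(m^{-\epsilon/4})=o(s_m)$. By Proposition 1, the infimum in (3.1) is at least $c\eta m^{-1/4}$. This proves both consistency assertions.

Now let $r\le q+2$ and fix $0<\beta<\min(1/4,1-\pi_0)$. In (2.2), take $\pi_1=0$ and

$$
d\mu=\pi_0\,d\delta_0+c\,1_{[\epsilon,1]}(\theta)\,d\theta ,
$$

where $c$ normalizes $f_0$ and $\epsilon$ is small. This density is separated.

Express a polynomial $P$ of degree less than $n$ in the Legendre polynomials of $[\epsilon,1]$. The $j$th of these has squared norm $(1-\epsilon)/(2j+1)$, and modulus at most $\{(1+\sqrt\epsilon)/(1-\sqrt\epsilon)\}^j\le e^{3j\sqrt\epsilon}$ at 0. Hence

$$
P(0)^2\le2n^2e^{6n\sqrt\epsilon}\int_\epsilon^1P^2 .
$$

With $n=\lceil8L\rceil$, (3.2) gives $\theta_1\ge m^{-50\sqrt\epsilon}$ for large $m$. At most one Gauss node lies in the gap $(0,\epsilon)$ of the support. Proposition 6(ii) therefore yields

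$$
-\log I_m\le CL^2+C_0(50\sqrt\epsilon\,L)^r .
$$

Neither $C_0$ nor $c_*$ depends on $\epsilon$. Choose $\epsilon$ so that $C_0(50\sqrt\epsilon)^r<c_*$, and apply Proposition 7(ii). $\square$

Strictly below the second threshold, inconsistency is typical in the sense of Baire category. The category argument is of the kind used by Freedman [6]. For $0<\epsilon\le1$, let $\mathcal H_\epsilon$ be the $L_1$-closure of the mixtures of $\mathrm{be}(a,b)$ with $a<1$ and $b\ge1+\epsilon$. This complete metric space is the class of alternatives considered in Theorem 2 of [8].

**Theorem 3** (Generic inconsistency). *Let the prior be of type $(L_r)$ with $r<q+2$. This includes the prior of [23] with fixed hyperparameters and any beta prior on $\pi$.*

*(i) For every separated $f_0$ of the form (2.2) and every $\eta>0$,*

$$
\Pi(\pi>\pi_1+\eta\mid X_1,\ldots,X_m)\to0\quad\text{a.s.}
$$

*(ii) Fix $\pi_0\in(0,1)$ and $0<\epsilon\le1$. For all $h$ in a dense $G_\delta$ subset of $\mathcal H_\epsilon$, the posterior mean $\hat\pi_m$ satisfies $\liminf_m\mathrm E_h\hat\pi_m=0$, where $\mathrm E_h$ refers to sampling from $\pi_0+(1-\pi_0)h$.*

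*Proof.* (i) Move the atom of $\mu$ from 0 to $m^{-3}$. This decreases $f_0$, by $O(Lm^{-2})$ on $J_m$. The rest of $\mu$ lies in a compact subinterval of $(0,\infty)$. By (2.8), replacing it with its Gauss quadrature with $\lceil CL\rceil$ nodes, for large $C$, causes a further decrease of $o(1/m)$ on $J_m$. Proposition 5 with $\tilde f=f_0$ gives

$$
-\log I_m\le C(L^2+L^r)=o(L^{q+2}).
$$

Apply Proposition 7(ii).

(ii) By (2.1), the mixtures $h_1$ of $\mathrm{be}(1,b)$ with $b$ in a bounded subset of $[1+\epsilon,\infty)$ approximate every element of $\mathcal H_\epsilon$. For such an $h_1$ and small $\beta>0$, choose $c_\beta$ so that

$$
f_\beta(x)=x^{-\beta}\{\pi_0+c_\beta h_1(x)\}
$$

is a density. By the discussion after (2.2), $h_\beta=(f_\beta-\pi_0)/(1-\pi_0)$ belongs to $\mathcal H_\epsilon$. As $\beta\to0$, we have $c_\beta\to1-\pi_0$ and $h_\beta\to h_1$ in $L_1$. By (i), the posterior collapses at $f_\beta$. Hence $\mathrm E_h\hat\pi_m\to0$ for a dense set of $h$.

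For fixed $m$, the map $h\mapsto\mathrm E_h\hat\pi_m$ is $L_1$-continuous, because $0\le\hat\pi_m\le1$. Each set $\bigcup_{m\ge k}\{h:\mathrm E_h\hat\pi_m<1/k\}$ is therefore open and dense. Their intersection over $k$ has the required properties. $\square$

These results decide the behavior of the testing procedure. Given a target level $\ell\in(0,1)$, let $\hat\gamma_m$ be the largest $\gamma$ at which the posterior mean of $\pi\gamma/F(\gamma)$ is at most $\ell$, and let $\hat\gamma_m=0$ if there is none. Reject the hypotheses with $X_i\le\hat\gamma_m$. Suppose that each null hypothesis is true with probability $\pi_0$, independently of the others.

**Corollary 1.** *If the posterior is consistent at $f_0\in\mathcal F$ and $\pi_0/f_0(0+)<\ell<\pi_0$, the proportion of false discoveries tends to $\ell$ a.s. If the posterior collapses at $f_0$, then a.s. all hypotheses are rejected for large $m$, and the proportion of false discoveries tends to $\pi_0$.*

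*Proof.* Every pFDR function in the model is nondecreasing and takes values in $[0,1]$. The true one increases strictly and continuously from $\pi_0/f_0(0+)$ to $\pi_0$. Under consistency, $\hat\gamma_m$ therefore converges to the point where the true pFDR equals $\ell$. The Glivenko–Cantelli theorem, applied to the null p-values and to all p-values, gives the first assertion.

At $\gamma=1$ the estimated pFDR is $\hat\pi_m$. Under collapse this tends to zero, so $\hat\gamma_m=1$ eventually. $\square$

**Remark 1.** Suppose that the test statistic is standard exponential under the null hypothesis, and that the alternative adds an independent exponential effect with rate $a<1$. The alternative p-value density is

$$
h_0(x)=\frac a{1-a}(x^{a-1}-1),
$$

an exact mixture of $\mathrm{be}(a,b)$ with $b\ge2$. If $3/4\le a\le\pi_0$, then $f_0$ has the form (2.2), with $\pi_1=(\pi_0-a)/(1-a)$. For $a=\pi_0=0.9$, the prior of [23] leads to the rejection of every hypothesis, and 90% of the discoveries are false in the limit.

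The same $f_0$ also arises from the null proportion $\pi_1$ and the alternative $\mathrm{be}(a,1)$. That alternative does not vanish at 1 and lies on the boundary of the model. The posterior prefers a representation of this economical kind to the identified, conservative one.

**Remark 2.** Keep the rest of the prior of [23], but let

$$
\log(b-1)-\frac1{b-1}
$$

be normally distributed under $G_0$. This center measure has full support, and is of type $(P_2)$ with $q=2$. It meets the threshold of Theorem 1 exactly. The posterior is therefore consistent throughout $\mathcal F$, and no value of $\epsilon$ has to be chosen.

## 4. Conclusion

Correct specification, identifiability and full prior support do not make a Dirichlet mixture of beta densities consistent for the proportion of true null hypotheses. Within the two families of center measures studied here, consistency is decided by comparing the tail at $b=1$ with the tail at $b=\infty$. The exact conditions are $\kappa\ge1+q/2$ for all of $\mathcal F$, and $r>q+2$ for its separated members. The original prior satisfies neither, and a change in the distribution of $b$ repairs it.

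The results are pointwise in the true density. They assume independent p-values, fixed hyperparameters, and the bound $F_0(x)=O(x^\delta)$. The last assumption limits the number of scales occupied by the smallest p-values, and we have not determined the thresholds without it.

## References

[1] Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

[2] Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. Ser. B* **57** 289–300.

[3] Bogdan, M., Ghosh, J. K. and Tokdar, S. T. (2008). A comparison of the Benjamini–Hochberg procedure with some Bayesian rules for multiple testing. arXiv:0805.2479.

[4] Chihara, T. S. (1978). *An Introduction to Orthogonal Polynomials*. Gordon and Breach, New York.

[5] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications* **II**, 2nd ed. Wiley, New York.

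[6] Freedman, D. A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Ann. Math. Statist.* **36** 454–456.

[7] Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. *Ann. Statist.* **32** 1035–1061.

[8] Ghosal, S., Roy, A. and Tang, Y. (2008). Posterior consistency of Dirichlet mixtures of beta densities in estimating positive false discovery rates. arXiv:0805.2264.

[9] Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29** 1233–1263.

[10] Hoffman, K. (1962). *Banach Spaces of Analytic Functions*. Prentice-Hall, Englewood Cliffs.

[11] Johnson, V. E. and Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. *J. R. Stat. Soc. Ser. B* **72** 143–170.

[12] Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, New York.

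[13] Luenberger, D. G. (1969). *Optimization by Vector Space Methods*. Wiley, New York.

[14] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

[15] Meinshausen, N. and Rice, J. (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. *Ann. Statist.* **34** 373–393.

[16] Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Math. J.* **11** 11–14.

[17] Patra, R. K. and Sen, B. (2016). Estimation of a two-component mixture model with applications to multiple testing. *J. R. Stat. Soc. Ser. B* **78** 869–893.

[18] Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

[19] Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Stat. Soc. Ser. B* **73** 689–710.

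[20] Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* **4** 639–650.

[21] Storey, J. D. (2003). The positive false discovery rate: a Bayesian interpretation and the $q$-value. *Ann. Statist.* **31** 2013–2035.

[22] Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence.

[23] Tang, Y., Ghosal, S. and Roy, A. (2007). Nonparametric Bayesian estimation of positive false discovery rates. *Biometrics* **63** 1126–1134.

[24] Walker, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* **32** 2028–2043.

[25] Wang, K. and Ghosal, S. (2023). Bayesian inference for $k$-monotone densities with applications to multiple testing. arXiv:2306.05173.
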